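\documentclass[smallextended]{svjour3}
\usepackage{amsmath,amssymb}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bfw}{\boldsymbol{w}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfu}{\boldsymbol{u}}
\newcommand{\bfg}{\boldsymbol{g}}
\newcommand{\bfe}{\boldsymbol{e}}
\newcommand{\bfc}{\boldsymbol{c}}
\newcommand{\bfZ}{\boldsymbol{Z}}
\newcommand{\bfS}{\boldsymbol{S}}
\newcommand{\bfpsi}{\boldsymbol{\psi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Concept cells without a teacher}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Global convergence of single-neuron learning up to the separation capacity}
\institute{}
\maketitle

\begin{abstract}
Stochastic separation theorems explain why a neuron with many synapses can respond to a group of unrelated stimuli and ignore all others. We prove that a local rule brings an untrained neuron to such a state without a teacher. Stimuli are divided into disjoint concepts, whose members are seen together in episodes. The rule is of Bienenstock--Cooper--Munro type, with a trace of the membrane potential, two instantaneously adapting thresholds, and weak weight decay. We obtain three results. i) Let the concepts be equally frequent, each linearly separable from the rest, and let the mean activity of the neuron match their frequency. If the gain of potentiation exceeds a bound depending only on the margin, then almost every initial state converges to a cell selective to exactly one concept. If the concepts form faces of the convex hull of the stimuli, the same holds for a non-saturating neuron with arbitrary frequencies and no matching. ii) With sampled episodes and weak synaptic noise, polynomially many presentations per concept suffice. For comparable frequencies, the number of concepts enters only through its logarithm. iii) For $M$ random stimuli in an $n$-ball, $n\ll M\le e^{o(n)}$, the rule learns concepts of growing size up to $(1-o(1))\,n/(2\ln(M/n))$. Beyond this threshold no perceptron can represent any of them. The critical gain per stimulus equals $1$ when concepts greatly outnumber synapses.
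\keywords{Concept cells \and Unsupervised learning \and Synaptic plasticity \and Perceptron \and Stochastic separation}
\end{abstract}

\section{Introduction}

Some neurons of the human medial temporal lobe fire to very different pictures of one person, and to that person's name, while ignoring almost everything else \cite{Quiroga2005}. These \emph{concept cells} are both selective and invariant, and they acquire new associations from experience \cite{Ison2015}. No known signal tells a cell which concept it should represent.

Tyukin, Gorban, Calvo, Makarova and Makarov \cite{Tyukin2019} attributed these abilities to the large number $n$ of synapses on a cell. They proved that a perceptron can separate a random group of stimuli from exponentially many others, and that a Hebbian rule can attach new stimuli to a known one. Separation theorems now cover broad classes of distributions \cite{GorbanTyukin2017,Grechuk2021,Grechuk2026}. Much less is known about learning. The learning theorem of \cite{Tyukin2019} starts from a neuron that is already selective and drives its synapses with the target group alone. Its probability bound is informative only for groups of size $O(\sqrt n)$. The later theory of Calvo Tapia, Tyukin and Makarov \cite{Calvo2020} starts from random weights. It uses two strata, rests partly on approximations, and, at a fixed weight scale, needs a dimension cubic in the size of the group.

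A second line of work begins with the sliding-threshold rule of Bienenstock, Cooper and Munro (BCM), whose stable states are selective when the stimuli are linearly independent \cite{BCM1982,Intrator1992}. F\"oldi\'ak \cite{Foldiak1991} proposed a temporal trace as the source of invariance. Lawlor and Zucker \cite{Lawlor2014} proved convergence of a BCM rule that uses successive samples of one class. Their theorem requires linearly independent class means, hence at most $n$ classes, and controls the mean response to a class, not the responses to its members. Related rules perform well in simulations \cite{Asabuki2020,Halvagal2023}.

We show that a BCM-type rule with a trace achieves selectivity and invariance in one neuron. The main result is an unsupervised counterpart of the perceptron convergence theorem \cite{Novikoff1962}. Under a separation condition, and with sufficient gain and weak decay, almost every initial state becomes a concept cell. No randomness or linear independence is assumed, and the number of concepts is arbitrary. For random stimuli and large concepts, the rule succeeds up to the size at which perceptrons cease to be able to represent a concept, to first order. To our knowledge, no earlier unsupervised single-neuron rule has been shown to have either property.

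\section{Fundamental problems of concept formation}

Consider a neuron exposed to a stream of episodes. Each episode consists of the stimuli of one concept, for instance a face, a voice and a name. The stimuli need not resemble each other. Episodes carry no labels, none is marked as relevant, and plasticity is active in all of them. We ask three questions.

\begin{enumerate}
\item \emph{Emergence: Choosing one concept.} Does an untrained neuron come to detect all stimuli of one concept and no others? It might instead settle on a mixture of concepts, on a fragment of one, or on a uniform response.
\item \emph{Time: Learning from finitely many episodes.} How often must each concept be seen?
\item \emph{Capacity: The size of a learnable concept.} How many unrelated stimuli can be associated in this way? Would a teacher allow more?
\end{enumerate}

\section{Formal statement of the problem}

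We write $\|\cdot\|$ for the Euclidean norm, $B_n(1)$ for the closed unit ball of $\Real^n$, and $s_+=\max\{s,0\}$. The symbol $\preceq$ compares symmetric matrices as quadratic forms. ``Almost every'' refers to Lebesgue measure.

\subsection{Stimuli, concepts and episodes}

The stimuli are vectors $\bfx_1,\dots,\bfx_M\in B_n(1)$. Their indices are partitioned into $K\ge2$ \emph{concepts} $C_1,\dots,C_K$ of sizes $1\le m_k\le m$. With probability $p_k>0$ an episode presents the stimuli of $C_k$, one after another. Thus stimulus $i\in C_k$ has weight $\mu_i=p_k/m_k$. Put
\[
\bar\bfx_k=\frac1{m_k}\sum_{i\in C_k}\bfx_i,\quad
d=\min_{k\ne l}\|\bar\bfx_k-\bar\bfx_l\|,\quad
\chi=\frac{p_{\min}}{p_{\max}},\quad L=1+\ln\frac1{p_{\min}} .
\]

\subsection{Neuronal model}

A neuron with weights $\bfw\in\Real^n$ has membrane potential $y_i=\ip{\bfw}{\bfx_i}$ and firing rate
\begin{equation}\label{eq:neuron}
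v_i=f(y_i-\theta),\qquad f(s)=\frac{e^s}{1+\rho e^s},\qquad 0\le\rho\le p_{\min}.
\end{equation}
The firing threshold $\theta$ keeps the mean rate constant:
\begin{equation}\label{eq:theta}
\sum_i\mu_iv_i=1 .
\end{equation}
Hence $\rho$ is the ratio of the mean rate to the maximal rate. The value $\rho=0$ gives a neuron without saturation.

The number $b_i=\mu_iv_i$ is the share of the total activity evoked by stimulus $i$. Let $\pi^k$ be the uniform distribution on $C_k$.

\begin{definition}[Concept cell]
A neuron is an \emph{$\varepsilon$-concept cell for $C_k$} if
\[
\mathcal E_k(\bfw)=\sum_{i=1}^M|b_i-\pi^k_i|\le\varepsilon .
\]
It is an \emph{$\varepsilon$-concept cell} if this holds for some $k$.
\end{definition}

\begin{remark}\label{rem:selective}
Let $\varepsilon\le\chi/(3m)$. Then $v_i\ge2/(3p_{\max})$ for every $i\in C_k$, and $v_j\le1/(3p_{\max})$ for every $j\notin C_k$. A threshold unit with the same weights therefore detects each member of $C_k$ and rejects each of the other stimuli. This is selectivity in the sense of \cite[Definition 1]{Tyukin2019}.
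\end{remark}

\subsection{Synaptic plasticity}

During an episode the neuron forms the trace $\bar y_k=\ip{\bfw}{\bar\bfx_k}$, the average of its potential. The trace is compared with a sliding modification threshold $\vartheta$, which gives the potentiation signal
\begin{equation}\label{eq:gate}
z_k=e^{\beta(\bar y_k-\vartheta)},\qquad \sum_kp_kz_k=1 .
\end{equation}
We call $\beta>0$ the \emph{gain}. An active synapse is potentiated in proportion to $z_k$ and depressed in proportion to $v_i$. Averaging over episodes and adding a weight decay $\lambda>0$ gives
\begin{equation}\label{eq:rule}
\dot\bfw=\sum_k\sum_{i\in C_k}\mu_i\,(z_k-v_i)\,\bfx_i-\lambda\bfw .
\end{equation}
A synapse uses only its own input and weight, and scalar signals of its own cell.

For $m=1$, $\rho=0$ and $\beta=2$ we have $z-v=v(v-q)/q$, where $q=\sum_i\mu_iv_i^2$. This is the BCM rule in the form of Law and Cooper \cite{Law1994}. The trace is borrowed from \cite{Foldiak1991}. If all concepts have size $m$ and $\beta=\kappa m$, then $z_k$ is proportional to $\exp(\kappa\sum_{i\in C_k}y_i)$. Potentiation is then driven by the summed stimulus, as in \cite{Tyukin2019}, and $\kappa$ is the gain per stimulus.

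\section{Formation of concept cells}

\subsection{Emergence of a concept cell from almost every initial state}

We use two conditions. The first is a separation condition.

\medskip\noindent
{\bf (S)} For each $k$ there are a unit vector $\bfu_k$ and numbers $h_k\in\Real$, $\gamma_k>0$ such that $\xi^k_i=\ip{\bfu_k}{\bfx_i}-h_k$ satisfies
\begin{equation}\label{eq:sep}
\xi_i^k\ge0\quad(i\in C_k),\qquad \xi_j^k\le-\gamma_k\quad(j\notin C_k).
\end{equation}
Moreover, either the neuron is \emph{tuned}, $\rho=p_k$, or the separation is \emph{flat}, $\xi_i^k=0$ for all $i\in C_k$.
\medskip

Flat separation means that $C_k$ consists of the stimuli on a face of their convex hull. Put
\[
\gamma=\min_k\gamma_k,\qquad \Gamma_k=\max_i|\xi_i^k|\le2,\qquad \Lambda=\max_k\Gamma_k/\gamma_k .
\]
The second condition bounds the gain.

\medskip\noindent
{\bf (G)} $\quad\beta\ge 2/d^2+\Lambda+1/2$.
\medskip

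Since $\gamma\le d\le2$ and $1\le\Lambda\le2/\gamma$, condition (G) implies $\beta\ge2$, and it follows from $\beta\ge8/\gamma^2$.

\begin{theorem}\label{th:main}
Assume {\rm(S)} and {\rm(G)}. Let $\varepsilon\in(0,1)$ and
\begin{equation}\label{eq:lambda}
0<\lambda\le\lambda_0=10^{-9}\,\frac{\chi\,\gamma^4\varepsilon^8}{n^2L^3}.
\end{equation}
Then:
\begin{enumerate}
\item Every solution of \eqref{eq:rule} converges to an equilibrium. For almost every initial condition, the limit is an $\varepsilon$-concept cell.
\item For every $k$ there is a non-empty, open, forward invariant set $W_k$ in which almost every solution converges to an $\varepsilon$-concept cell for $C_k$.
\end{enumerate}
\end{theorem}

Appendix \ref{app:main} contains the proof. The tuned case deserves a separate statement.

\begin{corollary}[Perceptron convergence without a teacher]\label{cor}
Let $p_k=\rho=1/K$ for all $k$, and let each concept be linearly separable from the remaining stimuli with margin $\gamma$, as in \eqref{eq:sep}. If $\beta\ge8/\gamma^2$ and \eqref{eq:lambda} holds, then almost every solution converges to an $\varepsilon$-concept cell. Every concept is reached from a set of positive measure.
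\end{corollary}

By Remark \ref{rem:selective}, separability is also necessary for this conclusion when $\varepsilon$ is small. The concepts may have any shape and may contain far more than $n$ stimuli.

\begin{remark}
The first two terms of (G) correspond to the two main steps of the proof. Rule \eqref{eq:rule} is a gradient flow. If potentiation is spread too evenly over concepts, the Hessian has positive trace. If one concept $C_k$ receives a share of potentiation exceeding $\Lambda/\beta$, then near an equilibrium the curvature along $\bfu_k$ is at least proportional to the activity remaining outside $C_k$. In a stable state almost no such activity can remain.
\end{remark}

\subsection{Learning from finitely many episodes}

We now replace the average in \eqref{eq:rule} by a sample. Episodes are drawn independently and grouped into blocks of length $N$. Let $\widehat{\boldsymbol G}_t$ be the double sum in \eqref{eq:rule}, computed at $\bfw_t$ with the $p_k$ replaced by their empirical frequencies in block $t$. The same replacement is made in \eqref{eq:theta} and \eqref{eq:gate}. At the end of the block,
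\begin{equation}\label{eq:noisy}
\bfw_{t+1}=\bfw_t+\beta^{-1}\big(\widehat{\boldsymbol G}_t-\lambda\bfw_t+\sigma\bfZ_t\big).
\end{equation}
The synaptic noise terms $\bfZ_t$ are standard Gaussian vectors, independent of each other and of the episodes.

\begin{theorem}\label{th:time}
There is an absolute constant $C$ with the following property. Under the hypotheses of Theorem \ref{th:main}, let $\delta\in(0,1)$ and
\[
\tau=\Big\lceil\frac{C\beta}{\lambda}\ln\frac{n\beta}{\lambda\delta}\Big\rceil,\qquad
0<\sigma\le\frac{\delta\lambda}{C\beta n\tau^2},\qquad
N\ge\frac{16}{p_{\min}\sigma^4}.
\]
Then for every $\bfw_0$ and every integer $T\ge\beta(L+2\|\bfw_0\|+\|\bfw_0\|^2)/\sigma^2$,
\[
\frac1T\sum_{t=0}^{T-1}P(\bfw_t\mbox{ is an $\varepsilon$-concept cell})\ge1-\delta .
\]
\end{theorem}

Appendix \ref{app:time} contains the proof.

\begin{remark}\label{rem:poly}
Take the largest admissible $\lambda$ and $\sigma$, and the smallest $N$ and $T$. Concept $k$ is presented $NTp_k$ times on average. This is bounded by a polynomial in $n$, $\beta$, $\ln K$, $\|\bfw_0\|$ and the reciprocals of $\gamma,\chi,\varepsilon,\delta$. The initial state may even be $\bfw_0=0$.
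\end{remark}

\subsection{Memory capacity in high dimensions}

High dimension makes tuning unnecessary and allows a constant gain per stimulus. In this subsection the partition is fixed before the stimuli are drawn, so the members of a concept are unrelated.

\begin{theorem}\label{th:capacity}
Let the stimuli be i.i.d.\ from the equidistribution in $B_n(1)$, and let all concepts have size $m$. Let $n\to\infty$ with $M/n\to\infty$ and $\ln M=o(n)$. Fix $\eta\in(0,1)$ and $\kappa>0$, and put
\[
\beta=\kappa m,\qquad m^\ast=\frac{n}{2\ln(M/n)} .
\]
Each of the following holds with probability tending to one.
\begin{enumerate}
\item If $m\to\infty$, $m\le(1-\eta)m^\ast$ and $\kappa>1$, then {\rm(S)} holds with flat separation and $\gamma\ge\eta/(12\sqrt m)$, and {\rm(G)} holds. Thus Theorems \ref{th:main} and \ref{th:time} apply, for all frequencies $p_k$ and all $\rho\in[0,p_{\min}]$.
\item If $m\ge(1+\eta)m^\ast$, then no concept is linearly separable from the remaining stimuli.
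\item If $\kappa<1$, $K/n\to\infty$ and $p_k=1/K$, then the unselective state $\bfw=0$ is an asymptotically stable equilibrium of \eqref{eq:rule} for every $\lambda\ge0$.
\end{enumerate}
\end{theorem}

Appendix \ref{app:capacity} contains the proof.

\begin{remark}
As a geometric threshold, $m^\ast$ is known. It agrees with Gardner's capacity of a supervised perceptron with sparse outputs \cite{Gardner1988}, and with the Donoho--Tanner threshold for faces of random polytopes \cite{Donoho2009}. The new statement is that an unsupervised local rule attains it. To first order, a teacher adds nothing to the capacity.
\end{remark}

At the cost of a constant factor, we can allow exponentially many stimuli, small or unequal concepts, and other distributions.

\begin{theorem}\label{th:general}
Let the stimuli be independent, with
\[
\E e^{\ip{\bfu}{\bfx_i}}\le e^{A\|\bfu\|^2/(2n)}\quad\mbox{for all }\bfu\in\Real^n .
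\]
Let $P_0$ be the probability that $\|\bfx_i\|\notin[0.99,1]$ for some $i$. Let $m\ge2$ bound the sizes of the concepts, and let $\beta=2m$. There is an absolute constant $c>0$ such that, if $m\ln M\le cn/A$, then with probability at least
\[
1-P_0-4e^{-cn/(Am)}
\]
the stimuli lie in $B_n(1)$, {\rm(S)} holds with flat separation and $\gamma\ge1/(2\sqrt m)$, and {\rm(G)} holds.
\end{theorem}

Appendix \ref{app:general} contains the proof. The theorem covers the ball, random patterns with entries $\pm n^{-1/2}$, and the cube $[-a,a]^n$ with $a=0.995\sqrt{3/n}$. In these cases $A\le3$ and $P_0\le2Me^{-c'n}$ for an absolute $c'>0$. For fixed $m$ and comparable frequencies, a neuron thus selects one of exponentially many concepts after seeing each of them polynomially many times in $n$.

\section{Discussion}

The two terms of \eqref{eq:rule} have different roles. Potentiation acts on whole episodes and is supralinear, so concepts compete. Depression acts on single stimuli. It evens out the responses within the winning concept and removes false responses outside it. The rule of \cite{Tyukin2019} aligns $\bfw$ with the mean of the group and makes no such corrections. Our theorems concern \eqref{eq:rule}, and we make no claim about that rule.

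The analysis uses several established ideas. The Lyapunov function is a soft maximum of $K$ supervised objectives, a construction familiar from learning with latent labels \cite{Joulin2012}. A symmetric state that loses stability when an inverse temperature times a covariance becomes large appears in deterministic annealing \cite{Rose1990}. The passage from curvature to convergence follows the theory of strict saddles \cite{Ge2015,Lee2019,Jin2021}, and Appendix \ref{app:time} is a variant of the escape arguments in \cite{Ge2015,Jin2021}. The main new ingredient is Lemma \ref{lem:landscape}, which excludes spurious stable states at a gain depending only on the geometry of separation.

For many random, equally frequent concepts, Theorem \ref{th:capacity} gives two separate limits on their size. One is anatomical, $m<m^\ast$. The other is physiological, $m<\beta$. In this model, a cell whose potentiation is too shallow can remain unselective even though it has enough synapses.

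The model has clear restrictions. The thresholds adapt instantaneously, or exactly within a block. Weights may have either sign. Concepts are disjoint, and each episode displays a whole concept within known boundaries. Separation that is not flat requires the exact tuning $\rho=p_k$. The polynomial in Remark \ref{rem:poly} has high degree, so Theorem \ref{th:time} does not explain learning in a few trials. Nor does it exclude switches between concepts caused by noise.

\section{Conclusion}

Under conditions (S) and (G), a single neuron with a local rule and weak decay becomes a concept cell from almost every initial state. It needs no teacher, no initial selectivity and no lateral interactions. For large random concepts in high dimensions, these conditions hold up to the separation capacity $n/(2\ln(M/n))$. The geometry that permits concept cells to exist is therefore also enough for them to form. It remains open how evenly independent neurons distribute themselves over the concepts, and whether the results persist when thresholds adapt slowly.

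\appendix

\section{Dynamics of synaptic weights}

Let $F(s)=\int_{-\infty}^sf$. Thus $F(s)=\rho^{-1}\ln(1+\rho e^s)$, or $e^s$ if $\rho=0$. Both $f$ and $F$ decrease with $\rho$, and
\begin{equation}\label{eq:f}
f'=f(1-\rho f),\qquad |f''|\le f'\le f\le F\le e^s .
\end{equation}
Since $\sup f\ge2$, equation \eqref{eq:theta} has a unique solution $\theta(\bfw)$. It is analytic by the implicit function theorem. Put
\[
s_i=y_i-\theta,\qquad \bar s_k=\bar y_k-\theta,\qquad a_k=p_kz_k,\qquad q_i=\mu_if'(s_i)\le b_i .
\]
Both $(a_k)$ and $(b_i)$ are probability vectors. Define
\[
\Psi(\bfw)=\min_{\theta'}\Big[\theta'+\sum_i\mu_iF(y_i-\theta')\Big],\qquad
\vartheta(\bfw)=\frac1\beta\ln\sum_kp_ke^{\beta\bar y_k},
\]
\[
R=\vartheta-\Psi,\qquad V=R-\tfrac\lambda2\|\bfw\|^2 .
\]
The minimum is attained at $\theta(\bfw)$.

\begin{lemma}\label{lem:gradient}
Equation \eqref{eq:rule} is $\dot\bfw=\nabla V$. With $\tilde\bfx=\sum q_i\bfx_i/\sum q_i$,
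\begin{equation}\label{eq:derivatives}
\begin{split}
\nabla R&=\sum_ka_k\bar\bfx_k-\sum_ib_i\bfx_i,\\
\nabla^2R&=\beta\,\mathrm{Cov}_a(\bar\bfx)-\sum_iq_i(\bfx_i-\tilde\bfx)(\bfx_i-\tilde\bfx)^{\top}.
\end{split}
\end{equation}
Moreover,
\begin{equation}\label{eq:bounds}
-1-2\|\bfw\|\le R(\bfw)\le L-1,\qquad \ip{\bfw}{\nabla R}\le L .
\end{equation}
If $\beta\ge2$ and $\lambda\le1$, then $\|\nabla^2V\|\le\beta$, and $\nabla^2V$ is $C_1\beta^2$-Lipschitz for an absolute constant $C_1$.
\end{lemma}

\noindent{\it Proof.}
Differentiating \eqref{eq:theta} gives $\nabla\theta=\tilde\bfx$. Also $\nabla\Psi=\sum b_i\bfx_i$ and $\nabla\vartheta=\sum a_k\bar\bfx_k$. This yields \eqref{eq:derivatives} and the gradient form of \eqref{eq:rule}. In particular, $\Psi$ is convex. Since a weighted mean minimizes the weighted sum of squares,
\begin{equation}\label{eq:psi}
\mathrm{tr}\,\nabla^2\Psi\le1,\qquad
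\ip{\bfu}{\nabla^2\Psi\,\bfu}\le\sum_iq_i(\ip{\bfu}{\bfx_i}-h)^2\quad\mbox{for all }h .
\end{equation}

As $\rho\le p_k$, we have $p_kF(s)\ge\ln(1+p_ke^s)\ge s+\ln p_k$. Jensen's inequality then gives
\[
\bar y_k-\Psi\le\bar s_k-p_kF(\bar s_k)\le L-1 .
\]
Hence $R\le L-1$. Next, $R(0)=-\Psi(0)\ge-F(0)\ge-1$ and $\|\nabla R\|\le2$, which gives the lower bound. By convexity, $\ip{\bfw}{\nabla\Psi}\ge\Psi(\bfw)-\Psi(0)$. Therefore $\ip{\bfw}{\nabla R}\le\max_k\bar y_k-\Psi+1\le L$.

Finally, $-(1+\lambda)I\preceq\nabla^2V\preceq\beta I$. The third derivative of $\vartheta$ along a unit vector $\bfu$ is $\beta^2$ times a third central moment, so its modulus is at most $2\beta^2$. That of $\Psi$ equals $\sum\mu_if''(s_i)\ip{\bfu}{\bfx_i-\tilde\bfx}^3$, of modulus at most $2$. Polarization gives the Lipschitz bound. $\square$

\section{Proof of Theorem \ref{th:main}}\label{app:main}

\begin{lemma}\label{lem:landscape}
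Under the hypotheses of Theorem \ref{th:main}, every $\bfw$ satisfying
\[
\|\nabla V(\bfw)\|\le\lambda,\qquad\nabla^2V(\bfw)\preceq\lambda I
\]
is an $\varepsilon$-concept cell.
\end{lemma}

\noindent{\it Proof.}
The first inequality and \eqref{eq:bounds} give
\begin{equation}\label{eq:radial}
-\lambda/4\le\lambda\|\bfw\|^2-\lambda\|\bfw\|\le\ip{\bfw}{\nabla R}\le L .
\end{equation}
Thus $\|\bfw\|\le1+\sqrt{L/\lambda}$. Put $\zeta=3\sqrt{\lambda L}$ and $\omega=14\zeta/\gamma^2$. Using \eqref{eq:lambda}, we obtain
\begin{equation}\label{eq:small}
\|\nabla R\|\le\zeta,\qquad\nabla^2R\preceq\zeta I,\qquad\lambda\le\omega\le\frac{\varepsilon^4}{400\,nL}.
\end{equation}
Choose $k$ with the largest $a_k$, and write $\pi=\pi^k$, $\xi=\xi^k$.

\smallskip\noindent
\emph{Step 1: one concept leads.} We have
\[
\mathrm{tr}\,\mathrm{Cov}_a(\bar\bfx)=\frac12\sum_{l,l'}a_la_{l'}\|\bar\bfx_l-\bar\bfx_{l'}\|^2
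\ge\frac{d^2}2\Big(1-\sum_la_l^2\Big)\ge\frac{d^2}2(1-a_k).
\]
Taking the trace in \eqref{eq:derivatives} gives $\beta d^2(1-a_k)/2\le1+n\zeta$. By \eqref{eq:small}, $n\zeta\le\gamma^2/8\le d^2/8$. Condition (G) now yields
\begin{equation}\label{eq:leader}
\beta a_k\ge\Lambda+1/4 .
\end{equation}

\smallskip\noindent
\emph{Step 2: the other concepts are almost silent.} Let $G_l=\ip{\bfu_k}{\bar\bfx_k-\bar\bfx_l}$. Then $G_k=0$ and $G_l\ge\gamma_k$ for $l\ne k$. Put
\[
A=\sum_la_lG_l,\qquad B=\sum_i(\pi_i-b_i)\xi_i .
\]
Then $B-A=\ip{\bfu_k}{\nabla R}\le\zeta$. We claim that
\begin{equation}\label{eq:termwise}
(\pi_i-b_i)\xi_i\ge q_i|\xi_i|\quad\mbox{for every }i .
\end{equation}
For $i\notin C_k$ the left side equals $b_i|\xi_i|$, and $b_i\ge q_i$. For $i\in C_k$ in the flat case both sides vanish. For $i\in C_k$ in the tuned case, $\xi_i\ge0$ and
\[
\pi_i-b_i=\mu_i(\rho^{-1}-v_i)\ge\mu_i\,\rho v_i\,(\rho^{-1}-v_i)=q_i .
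\]
By \eqref{eq:psi} and \eqref{eq:termwise}, $\ip{\bfu_k}{\nabla^2\Psi\,\bfu_k}\le\Gamma_kB$.

Since $G_k=0$, the Cauchy--Schwarz inequality gives $A^2\le(1-a_k)\sum a_lG_l^2$. Hence
\[
\mathrm{Var}_a(G)\ge a_k\sum_la_lG_l^2\ge a_k\gamma_kA .
\]
Combining these estimates with \eqref{eq:leader},
\[
\zeta\ge\ip{\bfu_k}{\nabla^2R\,\bfu_k}\ge\beta a_k\gamma_kA-\Gamma_k(A+\zeta)\ge\gamma A/4-2\zeta .
\]
So $A\le12\zeta/\gamma$ and $B\le14\zeta/\gamma$. All terms of $A$ and $B$ are non-negative, and therefore
\begin{equation}\label{eq:silent}
1-a_k\le\omega,\qquad r:=\sum_{j\notin C_k}b_j\le\omega .
\end{equation}

\smallskip\noindent
\emph{Step 3: the members of $C_k$ share the activity evenly.} Suppose first that $\rho\ge(1-\omega)p_k$. Then $b_i\le\mu_i/\rho\le\pi_i/(1-\omega)$ on $C_k$, and
\[
\mathcal E_k=2\sum_i(b_i-\pi_i)_+\le6\omega\le\varepsilon .
\]

Otherwise let $s^\ast=f^{-1}(1/p_k)=-\ln(p_k-\rho)$, so that $0<s^\ast\le L+\ln(1/\omega)$. By \eqref{eq:derivatives},
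\[
\ip{\bfw}{\nabla R}=\sum_la_l(\bar y_l-\bar y_k)-\sum_{i\in C_k}(b_i-\pi_i)(s_i-s^\ast)+rs^\ast-\sum_{j\notin C_k}b_js_j .
\]
We estimate the four terms using \eqref{eq:silent} and $t\ln(1/t)\le\sqrt t$.

The inequality $a_l\le a_k$ implies $\bar y_l-\bar y_k\le L$, so the first term is at most $\omega L$. The third is at most $\omega L+\sqrt\omega$. By \eqref{eq:f}, $s_j\ge\ln(b_j/\mu_j)$, so Jensen's inequality gives
\[
-\sum_{j\notin C_k}b_js_j\le r\ln(1/r)\le\sqrt\omega .
\]
For the second term, note that $f^{-1}(v)-\ln v=-\ln(1-\rho v)$ is non-decreasing, and that $b_i/\pi_i=p_kv_i$. Hence
\[
(b_i-\pi_i)(s_i-s^\ast)\ge(b_i-\pi_i)\ln\frac{b_i}{\pi_i}\ge\frac{2(b_i-\pi_i)^2}{b_i+\pi_i}.
\]
By Cauchy--Schwarz, the sum of the right sides over $C_k$ is at least $D^2$, where $D=\sum_{i\in C_k}|b_i-\pi_i|$. Now \eqref{eq:radial} and \eqref{eq:small} give
\[
D^2\le\lambda/4+2\omega L+2\sqrt\omega\le\varepsilon^2/4 .
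\]
Thus $\mathcal E_k=D+r\le\varepsilon$. $\square$

\medskip\noindent
{\it Proof of Theorem \ref{th:main}.}
1. The function $V$ is analytic, and by \eqref{eq:bounds} it tends to $-\infty$ at infinity. Every solution is therefore bounded in forward time, and it converges by fact (F1) of Appendix \ref{app:aux}. The field $\nabla V$ is globally Lipschitz, so its time-one map is a diffeomorphism. At an equilibrium this map has derivative $\exp(\nabla^2V)$. By (F2), for almost every initial condition the limit satisfies $\nabla^2V\preceq0$. Lemma \ref{lem:landscape} applies to this limit.

\smallskip\noindent
2. Fix $k$ and let $c_k=\sup_s[s-p_kF(s)]$. This is finite by the proof of Lemma \ref{lem:gradient}. Taking $s=\ln(1/p_k)$ shows that $c_k\ge\ln(1/p_k)-1$. Put
\[
\varphi(s)=c_k-s+p_kF(s)\ge0,\qquad\Delta(\bfw)=c_k-\bar y_k+\Psi(\bfw).
\]
Then
\begin{equation}\label{eq:Delta}
\Delta(\bfw)=\min_{\theta'}\Big[\sum_{i\in C_k}\pi^k_i\varphi(y_i-\theta')+\sum_{j\notin C_k}\mu_jF(y_j-\theta')\Big].
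\end{equation}
With $r_k=c_k+\beta^{-1}\ln p_k$, we also have
\begin{equation}\label{eq:RDelta}
R=r_k-\Delta+\frac1\beta\ln\Big(1+\sum_{l\ne k}\frac{p_l}{p_k}e^{\beta(\bar y_l-\bar y_k)}\Big).
\end{equation}
Let $\delta=\chi/8$ and define the open set
\[
W_k=\{\bfw:\ \Delta<\delta,\ V>r_k-3\delta/4\}.
\]

\emph{Invariance.} Suppose $\Delta(\bfw)\le\delta$. For $l\ne k$ let $\delta_l=\sum_{j\in C_l}\mu_jF(s_j)$. By \eqref{eq:Delta}, $\sum_{l\ne k}\delta_l\le\delta$. Jensen's inequality gives $F(\bar s_l)\le\delta_l/p_l$. Since $e^s\le F(s)e^{\rho F(s)}$ and $\rho\le p_l$, it follows that $e^{\bar s_l}\le e^\delta\delta_l/p_l$. On the other hand, $\sum\mu_iF(s_i)\ge1$, so
\[
\bar s_k=c_k-\Delta+\sum_i\mu_iF(s_i)\ge\ln(1/p_k)-\delta .
\]
Consequently $e^{\bar y_l-\bar y_k}\le2\delta_lp_k/p_l\le1/4$. As $\beta\ge2$, the last term of \eqref{eq:RDelta} is at most $\delta/4$. Thus $V\le r_k-3\delta/4$ wherever $\Delta=\delta$. Since $V$ does not decrease along solutions, $W_k$ is forward invariant.

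\emph{Non-emptiness.} Let $s^\ast=-\ln(p_k-\rho)$, with $s^\ast=\infty$ in the tuned case. We have $1-p_kf(s)\le e^{-s}/p_k$. Hence, for $s\le s^\ast$,
\[
\varphi(s)=\int_s^{s^\ast}(1-p_kf)\le e^{-s}/p_k .
\]
Take $\bfw=(8L/\gamma)\bfu_k$, and in \eqref{eq:Delta} use $\theta'=8Lh_k/\gamma-\min\{s^\ast,4L\}$. For $i\in C_k$, the number $y_i-\theta'$ either equals $s^\ast$ or lies between $4L$ and $s^\ast$. For $j\notin C_k$ we have $y_j-\theta'\le-4L$. Therefore $\Delta(\bfw)\le2e^{-4L}/p_k<\delta/4$. Also $\lambda\|\bfw\|^2/2<\delta/4$ by \eqref{eq:lambda}. By \eqref{eq:RDelta}, $\bfw\in W_k$.

At the limit of a solution in $W_k$ we have $\sum_{j\notin C_k}b_j\le\Delta\le\delta$, because $f\le F$. Hence $\mathcal E_l\ge2(1-\delta)>\varepsilon$ for all $l\ne k$. The claim now follows from part 1. $\square$

\section{Proof of Theorem \ref{th:time}}\label{app:time}

Write $\bfg_t=\nabla V(\bfw_t)$ and $\bfe_t=\widehat{\boldsymbol G}_t-\nabla R(\bfw_t)$. Then
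\[
\bfw_{t+1}=\bfw_t+\beta^{-1}(\bfg_t+\bfe_t+\sigma\bfZ_t).
\]

\noindent
\emph{Step 1: sampling error.} Mark the empirical quantities of block $t$ with hats, and put $\hat r_i=\hat\mu_i/\mu_i$. The differences $\hat v_i-v_i$ all have the same sign, since only the threshold changes. Hence
\[
\sum_i\hat\mu_i|\hat v_i-v_i|=\Big|1-\sum_i\hat r_ib_i\Big|,\qquad
\sum_i|\hat b_i-b_i|\le2\sum_ib_i|\hat r_i-1| .
\]
The same argument applies to $(a_k)$. The block is independent of $\bfw_t$, and $\E(\hat p_k/p_k-1)^2\le1/(Np_{\min})$. Therefore $\E\|\bfe_t\|^2\le16/(Np_{\min})\le\sigma^4$.

\smallskip\noindent
\emph{Step 2: the gradient is usually small.} Since $\|\nabla^2V\|\le\beta$,
\[
\E[V(\bfw_{t+1})-V(\bfw_t)]\ge\frac1{2\beta}\big(\E\|\bfg_t\|^2-\sigma^4-n\sigma^2\big).
\]
Sum over $t<2T$. By \eqref{eq:bounds} and the choice of $T$, $\sum_{t<2T}\E\|\bfg_t\|^2\le6Tn\sigma^2$. From now on let $t$ be uniform on $\{0,\dots,T-1\}$ and independent of the process. Since $\tau\le T$,
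\begin{equation}\label{eq:avg}
\E\|\bfg_{t+j}\|^2\le6n\sigma^2\qquad(0\le j\le\tau).
\end{equation}
In particular, $P(\|\bfg_t\|>\lambda)\le6n\sigma^2/\lambda^2\le\delta/2$ if $C$ is large.

\smallskip\noindent
\emph{Step 3: positive curvature is rare.} Let $\nu$ be the largest eigenvalue of $\nabla^2V(\bfw_t)$, and let $\bfu$ be a corresponding unit eigenvector, chosen measurably. Put
\[
\alpha_j=\ip{\bfu}{\bfg_{t+j}},\qquad S=\sum_{j<\tau}\|\bfw_{t+j+1}-\bfw_{t+j}\| .
\]
By \eqref{eq:avg}, $\E S^2\le24\tau^2n\sigma^2/\beta^2$. The Lipschitz bound on the Hessian gives
\[
\alpha_{j+1}=\Big(1+\frac\nu\beta\Big)\alpha_j+\frac{\nu\sigma}\beta\ip{\bfu}{\bfZ_{t+j}}+\epsilon_j,
\]
where
\[
\sum_{j<\tau}|\epsilon_j|\le Q:=C_1\beta^2S^2+\sum_{j<\tau}\|\bfe_{t+j}\|,\qquad\E Q\le C_2\tau^2n\sigma^2
\]
and $C_2$ is absolute. On the event $\nu>\lambda$, solving the recursion yields
\[
\Big(1+\frac\nu\beta\Big)^{-\tau}|\alpha_\tau|\ge|X|-Q,\qquad
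X=\alpha_0+\frac{\nu\sigma}\beta\sum_{j<\tau}\Big(1+\frac\nu\beta\Big)^{-j-1}\ip{\bfu}{\bfZ_{t+j}} .
\]
Given $t$ and $\bfw_t$, the variable $X$ is Gaussian with standard deviation at least $\lambda\sigma/(2\beta)$. So $|X|\ge\lambda\sigma/(4\beta)$ with conditional probability at least $1/2$. In that case either
\[
Q\ge\frac{\lambda\sigma}{8\beta}\qquad\mbox{or}\qquad\|\bfg_{t+\tau}\|\ge\Big(1+\frac\lambda\beta\Big)^\tau\frac{\lambda\sigma}{8\beta}.
\]
Markov's inequality and \eqref{eq:avg} give
\[
\frac12P(\nu>\lambda)\le\frac{8C_2\beta\tau^2n\sigma}{\lambda}+\frac{384\,n\beta^2}{\lambda^2(1+\lambda/\beta)^{2\tau}}\le\frac\delta4
\]
if $C$ is large. Thus $\bfw_t$ satisfies the hypotheses of Lemma \ref{lem:landscape} with probability at least $1-\delta$. $\square$

\section{Proof of Theorem \ref{th:capacity}}\label{app:capacity}

Put $\ell=\ln(M/n)$, so that $\ell\to\infty$ and $\ell=o(n)$. Represent the stimuli as $\bfx_i=\alpha_i\bfg_i/\sqrt n$, with independent standard Gaussian vectors $\bfg_i$ and $\alpha_i=\sqrt n\,\|\bfx_i\|/\|\bfg_i\|$. Any fixed deviation of $\alpha_i$ from $1$ has probability exponentially small in $n$. Hence $\max_i|\alpha_i-1|\to0$ in probability. Together with (F3), applied with $t=3\sqrt{\ln M}$, this gives the following.

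\smallskip\noindent
($\ast$) Fix at most $M^2$ index sets, whose sizes are uniformly $o(n)$. With probability tending to one, the matrices formed by the corresponding stimuli have all singular values equal to $1+o(1)$, uniformly.

\smallskip\noindent
1. Apply ($\ast$) to the unions of two concepts. It gives $d^2=(2+o(1))/m$. Fix $k$, and let $X$ be the matrix with columns $\bfx_i$, $i\in C_k$. Let $\bfe$ be the unit vector in the direction of $X(X^\top X)^{-1}\mathbf1$. Then $\ip{\bfe}{\bfx_i}$ has the same value for all $i\in C_k$, and by ($\ast$) this value is $(1+o(1))/\sqrt m$.

Put $r=\sqrt{\eta/2}$ and $t=(1-\eta/8)\sqrt{n/m}$. We seek $\bfu'$ orthogonal to the columns of $X$ such that
\begin{equation}\label{eq:feasible}
\|\bfu'\|\le r,\qquad\ip{\bfe+\bfu'}{\bfg_j}\le t\quad(j\notin C_k).
\end{equation}
Condition on $X$. Let $\bfpsi=(\ip{\bfe}{\bfg_j})_{j\notin C_k}$. Let the rows of $G$ be the components of these $\bfg_j$ orthogonal to the columns of $X$, written in an orthonormal basis. Then $\bfpsi$ and $G$ have independent standard Gaussian entries. By the minimax theorem, applied to the ball of radius $r$ and the probability simplex, \eqref{eq:feasible} is solvable whenever
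\[
Y:=\min_{\bfc\ge0,\ \|\bfc\|=1}\big[r\|G^\top\bfc\|+\ip{\bfc}{t\mathbf1-\bfpsi}\big]\ge0 .
\]
Let $\bfg'$ be an independent standard Gaussian vector. By (F4),
\[
\E Y\ge r\sqrt{n-m-1}-\E\|(\bfpsi-r\bfg'-t\mathbf1)_+\| .
\]
A standard normal variable $Z$ satisfies $\E(Z-s)_+^2\le e^{-s^2/2}$ for $s\ge0$. Moreover,
\[
\frac{t^2}{2(1+r^2)}\ge\frac{(1-\eta/4)\,\ell}{(1-\eta)(1+\eta/2)}\ge(1+\eta/4)\ell .
\]
Therefore
\[
\E\|(\bfpsi-r\bfg'-t\mathbf1)_+\|^2\le2Me^{-(1+\eta/4)\ell}=2ne^{-\eta\ell/4}=o(n),
\]
and $\E Y\ge(r-o(1))\sqrt n$. The function $Y$ is $\sqrt{1+r^2}$-Lipschitz in $(G,\bfpsi)$. By (F3), $P(Y<0)\le e^{-\eta n/8}$ for large $n$. Since $K=e^{o(n)}$, with probability tending to one \eqref{eq:feasible} is solvable for all $k$.

The function $\ip{\bfe+\bfu'}{\cdot}$ is constant on the stimuli of $C_k$, with value $(1+o(1))/\sqrt m$. On the other stimuli it is at most $(1-\eta/8+o(1))/\sqrt m$. Also $\|\bfe+\bfu'\|\le\sqrt{3/2}$. Normalizing gives flat separation with $\gamma\ge\eta/(12\sqrt m)$. Finally,
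\[
\frac2{d^2}+\Lambda+\frac12\le(1+o(1))m+\frac{24\sqrt m}\eta+\frac12\le\kappa m
\]
for large $n$, because $m\to\infty$ and $\kappa>1$.

\smallskip\noindent
2. Choose $m'=\lceil(1+\eta)m^\ast\rceil=o(n)$ indices in each concept. By ($\ast$), the mean of each chosen group has norm $(1+o(1))/\sqrt{m'}$. Hence, for all $k$ and all unit vectors $\bfu$,
\begin{equation}\label{eq:inside}
\min_{i\in C_k}\ip{\bfu}{\bfx_i}\le(1+o(1))\sqrt{\frac{2\ell}{(1+\eta)n}} .
\end{equation}
Let $t^2=2\ell(1-\eta/4)$, $t>0$. For large $n$, each half-space $\{\bfg:\ip{\bfu}{\bfg}>t\}$ has Gaussian measure greater than $(n/M)e^{\eta\ell/8}$. At least $M/2$ stimuli lie outside $C_k$. By (F5), the probability that their vectors $\bfg_j$ miss one of these half-spaces is at most
\[
\exp\big(O(n\ell)-\tfrac{\ln2}4\,ne^{\eta\ell/8}\big)\le e^{-n}.
\]
A union bound over $k$ shows that, with probability tending to one,
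\[
\max_{j\notin C_k}\ip{\bfu}{\bfx_j}\ge(1-o(1))\sqrt{2\ell(1-\eta/4)/n}
\]
for all $k$ and all unit $\bfu$. This exceeds the bound \eqref{eq:inside}, since $(1-\eta/4)(1+\eta)>1$. No concept is separable.

\smallskip\noindent
3. At $\bfw=0$ we have $a_k=1/K$, $b_i=1/M$ and $q_i=(1-\rho)/M$, with $\rho\le1/K\to0$. Thus $\nabla V(0)=0$. The vectors $\sqrt{n+2}\,\bfx_i$ are independent and isotropic, with bounded sub-Gaussian norms. The same is true of the vectors $\sqrt{m(n+2)}\,\bar\bfx_k$. Moreover, $\E\|\tilde\bfx\|^2\le1/M=o(1/n)$. By (F6) and \eqref{eq:derivatives}, with probability tending to one,
\[
\nabla^2V(0)\preceq\frac{\kappa-1+o(1)}n\,I .
\]
This is negative definite for large $n$, so the equilibrium is asymptotically stable. $\square$

\section{Proof of Theorem \ref{th:general}}\label{app:general}

Number the stimuli of two given concepts as $\bfx_1,\dots,\bfx_J$, where $J\le2m$. Fix a unit vector $\bfc\in\Real^J$ and put
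\[
\bfS_j=\sum_{i\le j}c_i\bfx_i,\qquad U_j=\sum_{i\le j}c_i\ip{\bfx_i}{\bfS_{i-1}}\,\mathbf1\{\|\bfS_{i-1}\|\le2\}.
\]
For each real $s$, the sequence $\exp(sU_j-2As^2\sum_{i\le j}c_i^2/n)$ is a supermartingale. Hence
\[
P\big(\max_j|U_j|>a\big)\le2e^{-a^2n/(8A)} .
\]
Take $a=1/200$. Suppose that $\max_j|U_j|\le a$ and that all norms lie in $[0.99,1]$. Induction on $j$ then gives
\[
\|\bfS_j\|^2=\sum_{i\le j}c_i^2\|\bfx_i\|^2+2U_j\le1.01 ,
\]
so all the indicators equal $1$. The off-diagonal part $O$ of the Gram matrix therefore satisfies $|\ip{\bfc}{O\bfc}|=2|U_J|\le0.01$.

Apply this to a $1/4$-net of the sphere, of size at most $9^{2m}$, and to all pairs of concepts. Outside an event of probability $P_0+2K^29^{2m}e^{-a^2n/(8A)}$, every such $O$ has norm at most $0.02$. All these Gram matrices then have eigenvalues at least $0.96$. In particular, $d^2\ge1.92/m$.

Let $X$ be the matrix of the stimuli of $C_k$. Put $\bfw^k=X(X^\top X)^{-1}\mathbf1$, or $\bfw^k=0$ if the inverse does not exist. Outside the event above, $\ip{\bfw^k}{\bfx_i}=1$ on $C_k$ and $\|\bfw^k\|^2\le m/0.96$. For $j\notin C_k$, independence gives
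\[
P\big(|\ip{\bfw^k}{\bfx_j}|>0.1,\ \|\bfw^k\|^2\le2m\big)\le2e^{-n/(400Am)} .
\]
There are at most $M^2$ pairs $(k,j)$. If $c$ is small and $m\ln M\le cn/A$, the total probability of all exceptional events is at most $P_0+4e^{-cn/(Am)}$.

Outside these events take $\bfu_k=\bfw^k/\|\bfw^k\|$, $h_k=1/\|\bfw^k\|$ and $\gamma_k=0.9h_k$. The separation is flat, $\gamma\ge1/(2\sqrt m)$ and $\Lambda\le11/9$. Condition (G) holds because $1.05m+11/9+1/2\le2m$ for $m\ge2$. $\square$

\section{Auxiliary results}\label{app:aux}

The proofs use the following published facts.

\begin{itemize}
\item[(F1)] A solution of a real analytic gradient system that is bounded in forward time converges to an equilibrium \cite{Lojasiewicz1984}.

\item[(F2)] Let $g$ be a $C^1$ diffeomorphism of $\Real^n$. The points whose iterates converge to a fixed point at which $Dg$ has an eigenvalue of modulus greater than $1$ form a null set \cite{Lee2019}.

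\item[(F3)] A $c$-Lipschitz function $Y$ of a standard Gaussian vector satisfies $P(Y\le\E Y-t)\le e^{-t^2/(2c^2)}$ for $t>0$. With probability at least $1-2e^{-t^2/2}$, all singular values of an $n\times J$ standard Gaussian matrix, $J\le n$, are within $\sqrt J+t$ of $\sqrt n$ \cite{Vershynin2012}.

\item[(F4)] Let $G$ be an $N\times J$ standard Gaussian matrix, and let $\bfg\in\Real^J$, $\bfg'\in\Real^N$ be standard Gaussian vectors. For a compact subset $S$ of the unit sphere of $\Real^N$ and a continuous function $\phi$, Gordon's comparison inequality \cite{Gordon1988} gives
\[
\E\min_{\bfc\in S}\big[\|G^\top\bfc\|+\phi(\bfc)\big]\ge\E\|\bfg\|+\E\min_{\bfc\in S}\big[\ip{\bfg'}{\bfc}+\phi(\bfc)\big].
\]
Here $\E\|\bfg\|\ge\sqrt{J-1}$.

\item[(F5)] Let $N\ge\max\{n+1,8/q\}$. The probability that $N$ i.i.d.\ points of $\Real^n$ miss some half-space of probability greater than $q$ is at most $2\,(2eN/(n+1))^{n+1}\,2^{-qN/2}$ \cite{Blumer1989}.

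\item[(F6)] Consider $N$ independent isotropic vectors in $\Real^n$ with uniformly bounded sub-Gaussian norms. If $N/n\to\infty$, their empirical second moment matrix differs from $I$ by $o(1)$ in operator norm, in probability \cite{Vershynin2012}.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Asabuki2020} T. Asabuki, T. Fukai. Somatodendritic consistency check for temporal feature segmentation. \emph{Nat. Commun.} 11:1554, 2020.

\bibitem{BCM1982} E.L. Bienenstock, L.N Cooper, P.W. Munro. Theory for the development of neuron selectivity: orientation specificity and binocular interaction in visual cortex. \emph{J. Neurosci.} 2:32--48, 1982.

\bibitem{Blumer1989} A. Blumer, A. Ehrenfeucht, D. Haussler, M.K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36:929--965, 1989.

\bibitem{Calvo2020} C. Calvo Tapia, I. Tyukin, V.A. Makarov. Universal principles justify the existence of concept cells. \emph{Sci. Rep.} 10:7889, 2020. arXiv:1912.02040.

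\bibitem{Donoho2009} D.L. Donoho, J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{J. Amer. Math. Soc.} 22:1--53, 2009.

\bibitem{Foldiak1991} P. F\"oldi\'ak. Learning invariance from transformation sequences. \emph{Neural Comput.} 3:194--200, 1991.

\bibitem{Gardner1988} E. Gardner. The space of interactions in neural network models. \emph{J. Phys. A} 21:257--270, 1988.

\bibitem{Ge2015} R. Ge, F. Huang, C. Jin, Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. \emph{Proc. COLT}, 2015.

\bibitem{GorbanTyukin2017} A.N. Gorban, I.Y. Tyukin. Stochastic separation theorems. \emph{Neural Netw.} 94:255--259, 2017.

\bibitem{Gordon1988} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\Real^n$. \emph{Lecture Notes in Math.} 1317:84--106, 1988.

\bibitem{Grechuk2026} B. Grechuk, A.N. Gorban, E. Mirkes, I.Y. Tyukin. One-shot separation theorems. arXiv:2612.31976, 2026.

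\bibitem{Grechuk2021} B. Grechuk, A.N. Gorban, I.Y. Tyukin. General stochastic separation theorems with optimal bounds. \emph{Neural Netw.} 138:33--56, 2021.

\bibitem{Halvagal2023} M.S. Halvagal, F. Zenke. The combination of Hebbian and predictive plasticity learns invariant object representations in deep sensory networks. \emph{Nat. Neurosci.} 26:1906--1915, 2023.

\bibitem{Intrator1992} N. Intrator, L.N Cooper. Objective function formulation of the BCM theory of visual cortical plasticity. \emph{Neural Netw.} 5:3--17, 1992.

\bibitem{Ison2015} M.J. Ison, R. Quian Quiroga, I. Fried. Rapid encoding of new memories by individual neurons in the human brain. \emph{Neuron} 87:220--230, 2015.

\bibitem{Jin2021} C. Jin, P. Netrapalli, R. Ge, S.M. Kakade, M.I. Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. \emph{J. ACM} 68(2):11, 2021.

\bibitem{Joulin2012} A. Joulin, F. Bach. A convex relaxation for weakly supervised classifiers. \emph{Proc. ICML}, 2012. arXiv:1206.6413.

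\bibitem{Law1994} C.C. Law, L.N Cooper. Formation of receptive fields in realistic visual environments according to the Bienenstock, Cooper, and Munro (BCM) theory. \emph{Proc. Natl. Acad. Sci. USA} 91:7797--7801, 1994.

\bibitem{Lawlor2014} M. Lawlor, S. Zucker. An online algorithm for learning selectivity to mixture means. arXiv:1410.8580, 2014.

\bibitem{Lee2019} J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176:311--337, 2019.

\bibitem{Lojasiewicz1984} S. {\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria 1982--1983}, Universit\`a di Bologna, 115--117, 1984.

\bibitem{Novikoff1962} A.B.J. Novikoff. On convergence proofs on perceptrons. \emph{Proc. Symp. Mathematical Theory of Automata} 12:615--622, 1962.

\bibitem{Quiroga2005} R. Quian Quiroga, L. Reddy, G. Kreiman, C. Koch, I. Fried. Invariant visual representation by single neurons in the human brain. \emph{Nature} 435:1102--1107, 2005.

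\bibitem{Rose1990} K. Rose, E. Gurewitz, G.C. Fox. Statistical mechanics and phase transitions in clustering. \emph{Phys. Rev. Lett.} 65:945--948, 1990.

\bibitem{Tyukin2019} I. Tyukin, A.N. Gorban, C. Calvo, J. Makarova, V.A. Makarov. High-dimensional brain: a tool for encoding and rapid learning of memories by single neurons. \emph{Bull. Math. Biol.} 81:4856--4888, 2019. arXiv:1710.11227.

\bibitem{Vershynin2012} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, 210--268. Cambridge University Press, 2012.

\end{thebibliography}

\end{document}
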